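\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\title{The Sample Complexity of Balanced $k$-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large data sets are routinely clustered by solving a small uniform sample. A multiplicative guarantee for this procedure needs an assumption, and the standard one is that every optimal cluster holds a fraction $p$ of the data. We determine, up to logarithmic factors, how many samples are then needed for a $(1+\eps)$-approximation. For $q$-th powers of distances in a Euclidean space of any dimension, and $k\ge4$, the answer is $\widetilde\Theta(1/(p\eps^{\max\{2,q\}}))$. In a graph metric on $n$ vertices it is larger by a factor $\log n$. Thus Euclidean $k$-median and $k$-means both take $\widetilde\Theta(1/(p\eps^2))$ samples, with no further dependence on $k$ and no assumption on the diameter or on higher moments. Our estimator also withstands the adversarial replacement of a $\Theta(p\eps^q)$ fraction of the sample, which is optimal. The proof treats the sample as a noisy predictor of the optimal clusters and builds on the trimming argument of Fan and Shin for learning-augmented clustering.
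\end{abstract}

\section{Introduction}

Clustering is often applied to more data than one can afford to read. The $k$-median and $k$-means problems ask for $k$ centers that minimize the average distance, or squared distance, from a point to its nearest center~\citep{macqueen,lloyd}. The simplest way to scale them is to solve the problem on a uniform sample. In statistics there is no alternative, since the distribution is seen only through independent draws~\citep{pollard}. In both settings the basic question is how large the sample must be.

Most answers involve an additive error. For bounded data, the error is proportional to a power of the diameter~\citep{mishra,czumaj}. In the unit ball of a Hilbert space it is $\sqrt{k/N}$ after $N$ samples, up to logarithmic factors~\citep{bartlett,fefferman,bucarelli}. Unbounded distributions were treated under higher moment assumptions in~\citep{telgarsky,bachem}. Klochkov, Kroshnin and Zhivotovskiy~\citep{kkz} needed only two moments for $k$-means, and identified the mass $p$ of the lightest optimal cluster as the governing parameter. Their error scales as the total variance divided by $\sqrt{pN}$. The total variance is the optimal cost with \emph{one} center, so it can exceed the optimal cost with $k$ centers by an arbitrary factor. This happens exactly when the data are well clustered.

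Multiplicative guarantees avoid this defect. They need a lower bound on cluster sizes, because a sample can miss a small remote cluster. Under such a bound, Meyerson, O'Callaghan and Plotkin~\citep{mop} obtained a constant factor for $k$-median. Writing $p=\beta/k$, Huang, Jiang and Lou~\citep{hjl} showed that $\mathrm{poly}(k/(\beta\eps))$ uniform samples give a $(1+\eps)$-approximation for $k$-median in Euclidean and several other spaces. They also showed that any algorithm must read $\Omega(1/\beta)$ points. For a single Euclidean center the problem is well understood for all powers of the distance~\citep{inaba,css,wy}.

A separate line of work studies \emph{learning-augmented clustering}, where a predictor labels the points and errs on an $\alpha$ fraction of each cluster~\citep{ergun,nguyen}. Fan and Shin~\citep{fanshin} obtained a $(1+O(\alpha^{1/q}))$-approximation in this model in every metric space, for $q=1$ ($k$-median) and $q=2$ ($k$-means). We use their method to close two gaps in the theory of sampling:
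\begin{enumerate}
\item For $k$-median, the known upper and lower bounds on the sample size are polynomially far apart.
\item For $k$-means with $k>1$, we know of no published sample bound that gives a $(1+\eps)$-approximation from the assumption on cluster sizes alone.
\end{enumerate}

Our results hold for every fixed power $q\ge1$. Let $\theta=\max\{2,q\}$.
\begin{enumerate}
\item \textbf{Multiplicative Error from Few Samples.} In a Hilbert space, $\widetilde O(1/(p\eps^\theta))$ samples give a $(1+\eps)$-approximation (Theorem~\ref{thm:main}). For $k$-median and $k$-means this is $\widetilde O(k/(\beta\eps^2))$. The bound is multiplied by $\log n$ in a graph on $n$ vertices, and by the doubling dimension in a doubling metric.

\item \textbf{Robustness to Corruption.} The guarantee survives when an adversary replaces a $\Theta(p\eps^q)$ fraction of the sample. If the whole corrupted data set is read, this holds in every metric space (Corollary~\ref{cor:poison}). The earlier robustness bound for balanced $k$-median, due to Barak, Gupta and Talgam-Cohen~\citep{barak}, degrades with $k$.

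\item \textbf{Matching Lower Bounds.} For $k\ge4$ and $p\le1/(4k)$, the sample size is optimal in Hilbert spaces and in graphs, up to a power of its own logarithm. The term that depends on the failure probability and the tolerated corruption are optimal up to constants (Theorem~\ref{thm:lower}).
\end{enumerate}

These are results about the number of points read. Our estimator solves a constrained clustering problem on the sample, and we do not claim that this takes time polynomial in the sample size.

\subsection*{High-level Idea}

For $k$-means, Fan and Shin keep the cheapest $(1-\alpha)$ fraction of a predicted cluster and return its center. The kept set and the true cluster have a large intersection $I$. Averaging the triangle inequality over $I$ bounds the distance $D$ between their centers:
\[
|I|\cdot D^q=O(\text{cost of the true cluster}).
\]
Each point on which the two sets disagree has its distance changed by at most $D$, however far away it lies. Together these points change the cost by an $O(\alpha^{1/q})$ fraction.

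A sample misrepresents a distribution in a similar way. It omits a rare tail, which may carry most of the cost, and it may contain planted points. If these have mass $\alpha p$, they amount to at most an $\alpha$ fraction of any optimal cluster. There are no labels, so we trim all clusters at once and require every center to keep many points. The loss is again $O(\alpha^{1/q})$, which suggests $\alpha\approx\eps^q$. With labels, Euclidean $k$-means loses only $O(\alpha)$~\citep{ergun,nguyen}. Our lower bound shows that without labels the general-metric rate $\alpha^{1/q}$ is the true one, even on the line.

It remains to rule out overfitting. If the optimal cost is $K$, the loss of a candidate solution relative to the optimum can have variance $K^2/p$. A union bound over all $k$ centers would therefore need about $k/(p\eps^2)$ samples. To save the factor $k$, we sum the displayed inequality over the clusters. This shows that only $O(K/(ph^q))$ centers are displaced by more than $h$. Large displacements have large variance but short descriptions, and the two effects cancel at every scale $h$.

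\section{Preliminary}

\subsection{Problem Definition}

Let $(\cX,d)$ be a metric space and fix $q\ge1$. For a distribution $P$ on $\cX$ and a finite set $S\subseteq\cX$ of centers, let
\[
\cost(P,S)=\E_{X\sim P}\,d(X,S)^q,\qquad d(x,S)=\min_{s\in S}d(x,s).
\]
The $k$-clustering problem is to minimize this cost subject to $|S|\le k$. A finite data set is identified with the uniform distribution on its points.

A set $S^*$ is \emph{$p$-balanced} for $P$ if there is a measurable map $\pi$, sending each point to a nearest center of $S^*$, such that
\[
p_a:=\Pr[\pi(X)=a]\ge p\qquad\text{for all }a\in S^*.
\]
In particular $|S^*|\le1/p$.

\subsection*{Useful Notations}

\begin{itemize}
\item $\theta=\max\{2,q\}$, and $\theta'=\theta/(\theta-1)\in(1,2]$ is its conjugate exponent.
\item Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$. Logarithms are natural.
\item $N$ is the sample size. We treat three kinds of spaces, each with a parameter $L$:
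\begin{itemize}
\item the shortest-path metric of a weighted graph on $n$ vertices, with $L=\log(2n)$;
\item a space in which every ball is covered by $2^\Delta$ balls of half the radius, with $L=\Delta+\log(2N)$;
\item a separable Hilbert space, with $L=\log(2N)$.
\end{itemize}
\end{itemize}

\subsection*{Sampling Setting}

A \emph{clean sample} $X_1,\dots,X_N$ is drawn independently from $P$. An adversary inspects it and replaces at most $\eta N$ of its points. The algorithm receives the resulting \emph{$\eta$-corrupted sample} $Y_1,\dots,Y_N$. It knows the space and the lower bound $p$, but nothing else about $P$. Ordinary uniform sampling is the case $\eta=0$.

\section{Trimmed $k$-Clustering Algorithm}

This section gives the estimator and proves the upper bound.

\medskip
\noindent\textbf{Comparison with Prior Work.}
For $k=1$ our estimator is the cheapest-subset rule of~\citep{fanshin}, and Lemmas~\ref{lem:overlap}--\ref{lem:empirical} adapt its analysis. Trimmed $k$-means goes back to~\citep{cuesta}. Lower bounds on empirical cluster sizes are used in~\citep{kkz,hjl,blanchard}. In~\citep{kkz} they serve to bound the norms of the centers, and in~\citep{hjl} to bound the Hausdorff distance to the optimum. We instead bound the sum of the $q$-th powers of all displacements from the optimum, and chain over this constraint. Replacing a factor $k$ by a joint norm bound has a parallel in multi-class learning~\citep{lei}.

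\begin{algorithm}[H]
\caption{Trimmed balanced $k$-clustering}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Points $Y_1,\dots,Y_N$, an integer $k$, and $p,\eps\in(0,1]$
\STATE Set $\tau=p\eps^q/32$ and $m=\lfloor3\tau N\rfloor$.
\STATE Call $(B,S,\sigma)$ \emph{admissible} if $B\subseteq[N]$, $|B|\ge N-m$, $S\subseteq\cX$, $|S|\le k$, and the map $\sigma:B\to S$ sends at least $pN/2$ indices to each center.
\STATE Find an admissible triple whose \emph{value} $\sum_{i\in B}d(Y_i,\sigma(i))^q$ is at most $1+\eps$ times the infimum.
\STATE \textbf{Return} $S$.
\end{algorithmic}
\end{algorithm}

The map $\sigma$ need not send a point to its nearest center. Line 3 can be carried out by trying all $(k+1)^N$ labelings of the sample and solving a one-center problem for each label.

\begin{theorem}\label{thm:main}
For every $q\ge1$ there is a constant $C$ with the following property. Let $\cX$ be a space of one of the three kinds above, let $p,\eps\in(0,1]$ and $\delta\in(0,1/2]$, and suppose that
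\begin{equation}\label{eq:N}
N\ge C\cdot\frac{L\log^\theta N+\log(1/\delta)}{p\,\eps^\theta},
\qquad \eta\le\frac{p\,\eps^q}{32}.
\end{equation}
Let $P$ be a distribution, and let $S^*$ be a $p$-balanced set of at most $k$ centers with finite cost. Given an $\eta$-corrupted sample, Algorithm~\ref{alg:main} returns, with probability at least $1-\delta$, a set $S$ with
\[
\cost(P,S)\le(1+C\eps)\cost(P,S^*).
\]
\end{theorem}

The set $S^*$ need not be optimal. When it is, rescaling $\eps$ gives the claims in the introduction.

\subsection{Proof of Theorem~\ref{thm:main}}

Put $K=\cost(P,S^*)$, $r(x)=d(x,S^*)$ and $R=(K/\tau)^{1/q}$. Markov's inequality gives $\Pr[r(X)>R]\le\tau$. For large $C$, condition \eqref{eq:N} implies $N\ge3$ and $N\ge1/(p\eps^\theta)\ge|S^*|$.

Let $G_0=\{i:r(X_i)\le R\}$. We call the clean sample \emph{regular} if
\begin{enumerate}
\item[(R1)] $\frac34p_aN\le|\{i:\pi(X_i)=a\}|\le2p_aN$ for every $a\in S^*$;
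\item[(R2)] $|G_0|\ge N-2\tau N$;
\item[(R3)] $\sum_{i\in G_0}r(X_i)^q\le2NK$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The clean sample is regular with probability at least $1-\delta/10$.
\end{lemma}
\begin{proof}
By the Chernoff bounds, (R1) fails with probability at most $2Ne^{-pN/32}$. If $K=0$, then (R2) and (R3) hold almost surely. Otherwise $\mathbf 1[r(X)>R]$ and $(r(X)/R)^q\,\mathbf 1[r(X)\le R]$ take values in $[0,1]$ and have mean at most $\tau$. So each of (R2) and (R3) fails with probability at most $e^{-\tau N/3}$. The claim follows because $pN\ge32\tau N\ge\frac C2\log(N/\delta)$.
\end{proof}

Let $(B,S,\sigma)$ be the triple found by the algorithm, and write $z_i=d(Y_i,\sigma(i))$ for $i\in B$. Define
\[
G=\{i\in G_0:Y_i=X_i\},\qquad I=B\cap G.
\]
The set $I$ is the overlap between the points we keep and the points we ought to keep. Our first step uses it to locate $S$. Let $A=2^{q+4}$.

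\begin{lemma}\label{lem:overlap}
If the clean sample is regular, then $|G|\ge N-m$,
\begin{equation}\label{eq:value}
\sum_{i\in B}z_i^q\le4NK,\qquad
\sum_{i\in B}z_i^q\le\sum_{i\in B}r(Y_i)^q+2\eps NK,
\end{equation}
and
\begin{equation}\label{eq:class}
p\sum_{s\in S}d(s,S^*)^q\le AK,\qquad
\sum_{a\in S^*}p_a\,d(a,S)^q\le AK.
\end{equation}
\end{lemma}
\begin{proof}
At most $2\tau N+\eta N\le3\tau N$ indices lie outside $G$, so $|G|\ge N-m$. Note also that $m\le pN/8$.

Take any $B'\subseteq[N]$ with $|B'|\ge N-m$. By (R1), for each $a\in S^*$ the number of $i\in B'\cap G$ with $\pi(X_i)=a$ is at least
\begin{equation}\label{eq:count}
\tfrac34p_aN-2m\ge p_aN/2.
\end{equation}
Hence $(B',S^*,i\mapsto\pi(Y_i))$ is admissible. Taking $B'=G$ shows that the infimum in line 3 is at most $2NK$. Taking $B'=B$ shows that it is at most $\sum_{i\in B}r(Y_i)^q$. Together these give \eqref{eq:value}.

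For $i\in I$ we have $d(\sigma(i),\pi(X_i))\le z_i+r(X_i)$. Therefore
\[
\sum_{i\in I}d(\sigma(i),\pi(X_i))^q\le2^{q-1}(4NK+2NK)=3\cdot2^qNK.
\]
Each $s\in S$ equals $\sigma(i)$ for at least $pN/2-m\ge pN/4$ indices $i\in I$, and each such term is at least $d(s,S^*)^q$. By \eqref{eq:count}, each $a\in S^*$ equals $\pi(X_i)$ for at least $p_aN/2$ indices $i\in I$, and each such term is at least $d(a,S)^q$. This proves \eqref{eq:class}.
\end{proof}

If $K=0$, then \eqref{eq:class} forces $S=S^*$ and we are done. Assume from now on that $K>0$. Let $\cS$ be the family of all nonempty sets of at most $k$ centers that satisfy \eqref{eq:class}. This family does not depend on the sample. Put
\[
D=(AK/p)^{1/q}.
\]
For $S\in\cS$, every center of $S$ is within $D$ of $S^*$, and every center of $S^*$ is within $D$ of $S$. The next lemma shows that a displacement of this size is harmless on a set of small mass.

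\begin{lemma}\label{lem:few}
Let $\nu$ be a measure of total mass at most $p\eps^q$, and let $g\ge0$ satisfy $\int g^q\,d\nu\le4K$. Then $\int\big((g+D)^q-g^q\big)\,d\nu=O(\eps K)$.
\end{lemma}
\begin{proof}
Let $x$ and $y$ be the $L_q(\nu)$ norms of $g$ and of the constant $D$. Then $x\le(4K)^{1/q}$ and $y\le\eps(AK)^{1/q}$. By Minkowski's inequality, the integral is at most $(x+y)^q-x^q\le qy(x+y)^{q-1}=O(\eps K)$.
\end{proof}

We compare a solution with $S^*$ through the truncated excess loss
\[
f_S(x)=\big(d(x,S)^q-r(x)^q\big)\,\mathbf 1[r(x)\le R].
\]

\begin{lemma}\label{lem:empirical}
If the clean sample is regular, the output $S$ satisfies $\frac1N\sum_{i=1}^Nf_S(X_i)\le O(\eps K)$.
\end{lemma}
\begin{proof}
For $i\in I$ we have $Y_i=X_i$ and $d(X_i,S)\le z_i$. For every $i\in B$ we have $r(Y_i)\le z_i+D$. The second inequality in \eqref{eq:value} therefore gives
\[
\sum_{i\in I}f_S(X_i)\le\sum_{i\in I}\big(z_i^q-r(Y_i)^q\big)
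\le2\eps NK+\sum_{i\in B\setminus G}\big((z_i+D)^q-z_i^q\big).
\]
The remaining nonzero terms satisfy
\[
\sum_{i\in G_0\setminus I}f_S(X_i)\le\sum_{i\in G_0\setminus I}\big((r(X_i)+D)^q-r(X_i)^q\big).
\]
Both $B\setminus G$ and $G_0\setminus I$ have at most $2m\le p\eps^qN$ elements. Give each index mass $1/N$ and apply Lemma~\ref{lem:few} to the two sums on the right. Its moment hypothesis holds by \eqref{eq:value} and (R3), respectively.
\end{proof}

It remains to pass from the sample to $P$, uniformly over $\cS$. We first show that a center has a short description if it is close to $S^*$. In the Hilbert case we combine the perceptron argument for covering numbers~\citep{zhang} with a device from terminal embeddings, which is to work relative to the nearest data point~\citep{mmmr}.

\begin{lemma}\label{lem:center}
Fix the clean sample and $h>0$. Let $s\in\cX$ have $\ell:=d(s,S^*)>h$. There is a function $\phi_s\ge0$ on the sample such that
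\[
|\phi_s(X_i)-d(X_i,s)|\le\tfrac12h^{q/\theta}\ell^{1-q/\theta}\le\ell/2\qquad\text{for all }i.
\]
Given the sample, $S^*$ and $h$, this function is specified by a self-delimiting string of $O((\ell/h)^qL)$ bits.
\end{lemma}
\begin{proof}
Let $j=\lceil(\ell/h)^q\rceil\le2(\ell/h)^q$, and begin the string with $j$ in unary.

In a graph, name the vertex $s$. There is no error.

In a doubling space, name a center of $S^*$ nearest to $s$. The ball of radius $hj$ around it contains $s$ and has a fixed cover by at most $(4j)^\Delta$ balls of radius $h/2$. Name one that contains $s$, and let $\phi_s$ be the distance to its center. The error is at most $h/2$, which suffices because $\ell>h$.

In a Hilbert space, let $y$ be a point of $S^*\cup\{X_1,\dots,X_N\}$ nearest to $s$, and put $v=s-y$. Then $\|v\|\le\ell\le hj^{1/q}$. Every sample point $x$ satisfies
\begin{equation}\label{eq:nearest}
\|v\|\le d(x,s),\qquad\|x-y\|\le2d(x,s).
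\end{equation}
Let $\gamma=hj^{1/q-1/\theta}/24$, and start from $w=0$. While some unit vector $e=\pm(X_i-y)/\|X_i-y\|$ has $\langle e,v-w\rangle>\gamma$, add $\gamma e$ to $w$. Each step lowers $\|v-w\|^2$ by more than $\gamma^2$. So the process stops within $\|v\|^2/\gamma^2\le576j^{2/\theta}\le576j$ steps. Put $\zeta=\gamma\lfloor\|v\|/\gamma\rfloor$ and
\[
\phi_s(x)=\sqrt{\max\{0,\ \|x-y\|^2-2\langle x-y,w\rangle+\zeta^2\}}.
\]
The point $y$, the steps and the integer $\zeta/\gamma\le24j$ take $O(j\log(2N))$ bits. Since $d(x,s)^2=\|x-y\|^2-2\langle x-y,v\rangle+\|v\|^2$, the stopping rule and \eqref{eq:nearest} give
\[
|\phi_s(x)^2-d(x,s)^2|\le2\gamma\|x-y\|+2\gamma\|v\|\le6\gamma\,d(x,s)
\]
at every sample point. Hence $|\phi_s(x)-d(x,s)|\le6\gamma\le\frac12h^{q/\theta}\ell^{1-q/\theta}$.
\end{proof}

We now describe a whole solution at a given accuracy. For $v\in\mathbb R^{G_0}$ let
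\[
\|v\|_*=\Big(\frac1N\sum_{i\in G_0}|v_i|^{\theta'}\Big)^{1/\theta'}.
\]
Write $v(S)=(f_S(X_i))_{i\in G_0}$ and $t_0=(A/p)^{1/\theta}$. The following bound does not involve $k$.

\begin{lemma}\label{lem:net}
Fix a regular clean sample and $t\in(0,t_0]$. There is a set $\cN_t\subseteq\mathbb R^{G_0}$ with
\[
\log|\cN_t|=O\big(L/(pt^\theta)\big)
\]
such that every $S\in\cS$ has some $v\in\cN_t$ with $\|v(S)-v\|_*=O(tK)$. We may take $\cN_{t_0}=\{0\}$.
\end{lemma}
\begin{proof}
Define $h$ by $h^q=t^\theta K$. Given $S\in\cS$, write $\ell_s=d(s,S^*)$ and let
\[
S^-=\{a\in S^*:d(a,S)>h\},\qquad S^+=\{s\in S:\ell_s>h\},\qquad S'=(S^*\setminus S^-)\cup S^+.
\]
By \eqref{eq:class}, both $|S^-|$ and $\sum_{s\in S^+}(\ell_s/h)^q$ are at most $A/(pt^\theta)$, a quantity that is at least $1$. With the functions of Lemma~\ref{lem:center}, define
\[
\phi(x)=\min\Big\{d(x,S^*\setminus S^-),\ \min_{s\in S^+}\phi_s(x)\Big\},
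\]
where an empty minimum is infinite. A center of $S^*$ can be named with $O(L)$ bits, so $\phi$ is specified by $O(L/(pt^\theta))$ bits. Let $\cN_t$ consist of all the resulting vectors $(\phi(X_i)^q-r(X_i)^q)_{i\in G_0}$. When $t=t_0$ we have $h=D$, so $S^-=S^+=\emptyset$ and $\phi=r$.

To bound the error, fix a sample point $x$ and put
\[
u=u(x)=2r(x)+d(\pi(x),S),\qquad\psi=h^{q/\theta}u^{1-q/\theta}\ge\min\{h,u\}.
\]

We first compare $S$ with $S'$. If $s\in S\setminus S^+$, then its nearest center in $S^*$ is within $h$ of it and so lies in $S'$. Conversely, every point of $S'$ is within $h$ of $S$. Thus $|d(x,S)-d(x,S')|\le h$. Moreover $d(x,S)\le u-r(x)$, so a center $s\in S$ nearest to $x$ has $\ell_s\le u$. Since $S'$ contains a point within $\ell_s$ of $s$, we get $d(x,S')\le2u$. It follows that
\[
|d(x,S)-d(x,S')|\le\min\{h,2u\}\le2\psi.
\]

Next we compare $d(x,S')$ with $\phi(x)$. Let $s\in S^+$. If $\ell_s\le6u$, then $\phi_s(x)\ge d(x,s)-3\psi$. If $\ell_s>6u$, then
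\[
\phi_s(x)\ge d(x,s)-\ell_s/2\ge\ell_s/2-r(x)\ge2u\ge d(x,S').
\]
So $\phi(x)\ge d(x,S')-3\psi$. For the other direction, consider a point of $S'$ nearest to $x$. If it lies in $S^*\setminus S^-$, then $\phi(x)\le d(x,S')$. If it is some $s\in S^+$, then $\ell_s\le2u+r(x)\le3u$, and so $\phi(x)\le d(x,S')+2\min\{\psi,u\}$.

Altogether $|\phi(x)-d(x,S)|\le5\psi$, and both numbers lie in $[0,4u]$. Therefore
\begin{equation}\label{eq:pointwise}
|\phi(x)^q-d(x,S)^q|=O(\psi u^{q-1})=O\big(h^{q/\theta}u(x)^{q/\theta'}\big).
\end{equation}
By (R1), (R3) and \eqref{eq:class}, we have $\frac1N\sum_{i\in G_0}u(X_i)^q=O(K)$. The error in the norm $\|\cdot\|_*$ is thus $O(h^{q/\theta}K^{1/\theta'})=O(tK)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
With probability at least $1-4\delta/5$, every $S\in\cS$ satisfies
\[
\E f_S(X)-\frac1N\sum_{i=1}^Nf_S(X_i)\le O(\eps K).
\]
\end{lemma}
\begin{proof}
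The spaces are separable and $f_S$ depends continuously on the centers, so the suprema below may be taken over a countable subfamily. Let $\xi_1,\dots,\xi_N$ be independent uniform signs.

\emph{One vector.} We use a standard tail bound (cf.~\citep{montgomery}): for $\lambda>0$,
\begin{equation}\label{eq:tail}
\Pr\Big[\Big|\frac1N\sum_i\xi_iv_i\Big|>3(\lambda/N)^{1/\theta}\|v\|_*\Big]\le2e^{-\lambda}.
\end{equation}
To verify it, scale $v$ so that $\sum_i|v_i|^{\theta'}=1$. The coordinates with $|v_i|>\lambda^{-1/\theta'}$ have absolute sum at most $\lambda^{1/\theta}$. The others have sum of squares at most $\lambda^{2/\theta-1}$. By Hoeffding's inequality, their signed sum exceeds $2\lambda^{1/\theta}$ in absolute value with probability at most $2e^{-2\lambda}$.

\emph{Chaining.} Fix a regular clean sample. Let $t_j=2^{-j}t_0$, and let $J$ be the first index with $t_J\le\eps$. Then $J=O(\log N)$. For $S\in\cS$ let $v^j\in\cN_{t_j}$ be its approximation from Lemma~\ref{lem:net}. Since $v^0=0$,
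\[
v(S)=(v(S)-v^J)+\sum_{j=1}^J(v^j-v^{j-1}),\qquad\|v^j-v^{j-1}\|_*=O(t_jK).
\]
Apply \eqref{eq:tail} to every difference that occurs at level $j$, with
\[
\lambda_j=\log\big(|\cN_{t_j}|\,|\cN_{t_{j-1}}|\big)+j+\log(20/\delta).
\]
The failure probabilities sum to at most $\delta/10$. For any signs, the remainder $v(S)-v^J$ contributes at most its norm, which is $O(\eps K)$. So with probability at least $1-\delta/10$ over the signs,
\begin{align*}
Z:=\sup_{S\in\cS}\Big|\frac1N\sum_i\xi_if_S(X_i)\Big|
&\le O(\eps K)+O(K)\sum_{j=1}^Jt_j(\lambda_j/N)^{1/\theta}\\
&=O(K)\left(\eps+J\Big(\frac L{pN}\Big)^{1/\theta}+\Big(\frac{\log(1/\delta)}{pN}\Big)^{1/\theta}\right).
\end{align*}
By \eqref{eq:N} this is $O(\eps K)$. Let $\Gamma$ be a sufficiently large constant multiple of $\eps K$. With Lemma~\ref{lem:regular}, we get $\Pr[Z>\Gamma]\le\delta/5$ over the sample and the signs.

\emph{Symmetrization.} Fix $S\in\cS$. For $h=D$ and $\phi=r$, the derivation of \eqref{eq:pointwise} applies to every $x\in\cX$. Since $\E u(X)^q=O(K)$, it gives $(\E|f_S(X)|^{\theta'})^{1/\theta'}=O(Kp^{-1/\theta})$. Symmetrizing, and using $\theta'\le2$, we obtain
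\[
\E\Big|\frac1N\sum_if_S(X_i)-\E f_S(X)\Big|
\le\frac2N\,\E\Big(\sum_if_S(X_i)^2\Big)^{1/2}
\le\frac2N\big(N\,\E|f_S(X)|^{\theta'}\big)^{1/\theta'}=O\big(K(pN)^{-1/\theta}\big).
\]
This is at most $\Gamma/2$. So the average of $f_S$ over an independent sample $X'_1,\dots,X'_N$ is at least $\E f_S(X)-\Gamma$ with probability at least $1/2$. Apply this to a violating $S$ chosen from the first sample. We get
\[
\Pr\Big[\sup_S\Big(\E f_S(X)-\frac1N\sum_if_S(X_i)\Big)>3\Gamma\Big]
\le2\Pr\Big[\sup_S\frac1N\sum_i\big(f_S(X'_i)-f_S(X_i)\big)>2\Gamma\Big].
\]
Multiplying the $i$-th difference by $\xi_i$ does not change the distribution of the last supremum. Hence the right side is at most $4\Pr[Z>\Gamma]\le4\delta/5$.
\end{proof}

With probability at least $1-\delta$, the sample is regular and the conclusion of Lemma~\ref{lem:uniform} holds. Whatever the adversary does, the output $S$ then lies in $\cS$ by Lemma~\ref{lem:overlap}. Lemmas~\ref{lem:empirical} and~\ref{lem:uniform} give $\E f_S(X)\le O(\eps K)$. Finally,
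\begin{equation}\label{eq:final}
\cost(P,S)-K\le\E f_S(X)+\E\Big[\big((r(X)+D)^q-r(X)^q\big)\mathbf 1[r(X)>R]\Big].
\end{equation}
The last term is $O(\eps K)$ by Lemma~\ref{lem:few}, because $\Pr[r(X)>R]\le\tau$. This proves Theorem~\ref{thm:main}.\hfill$\square$

\medskip
Lemmas~\ref{lem:overlap}--\ref{lem:empirical} use no property of the space beyond the triangle inequality. This has the following consequence.

\begin{corollary}\label{cor:poison}
Let $P$ be a finite data set in any metric space, and let $S^*$ be a $p$-balanced set of at most $k$ centers. Suppose that at most a fraction $\eta\in(0,p/32]$ of the points is replaced. On the whole corrupted set, Algorithm~\ref{alg:main} with $\eps=(32\eta/p)^{1/q}$ returns $S$ with
\[
\cost(P,S)\le\big(1+O((\eta/p)^{1/q})\big)\cost(P,S^*).
\]
\end{corollary}
\begin{proof}
Let $X_1,\dots,X_N$ list the data set. This list is regular, and $\E f_S(X)=\frac1N\sum_if_S(X_i)$. Apply Lemmas~\ref{lem:overlap}--\ref{lem:empirical} and \eqref{eq:final}.
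\end{proof}

\section{Sample Complexity Lower Bound}

In this section we show that both conditions in \eqref{eq:N} are necessary, up to powers of $\log N$ in the first and a constant in the second. Throughout, $k\ge4$, $p\le1/(4k)$ and $\eps\le1/72$. The first two constructions force the algorithm to decide where one spare center should go, as in the lower bounds of~\citep{bartlett,kkz}.

Place $k-1$ \emph{sites} at the points $M,2M,\dots,(k-1)M$ of the real line, where $M$ is large in terms of $p$, $\eps$ and $q$. Sites $1$ and $2$ carry \emph{gadgets}, described in coordinates relative to the site. A \emph{plain} gadget has mass $p$ at each of $\pm1$. A \emph{marked} gadget has one of two types:
\begin{itemize}
\item \textbf{Type I} has mass $(1+2\eps)p$ at each of $\pm1$.
\item \textbf{Type II} has mass $p$ at each of $\pm1$, and mass $\mu$ at each of two \emph{tail points} $\pm(H+1)$. Here $H=1/(4\eps)$ and $\mu=p/(2H^q)$.
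\end{itemize}
Fix a type. For $g\in\{1,2\}$, the distribution $P_g$ has a marked gadget at site $g$ and a plain gadget at site $3-g$. The remaining mass, which is at least $1/2$, is divided equally among the other $k-3$ sites. Each of them receives at least $p$.

\begin{lemma}[Completeness]\label{lem:complete}
The optimal cost of $P_g$ is at most $2p$ for Type I and at most $3p$ for Type II.
\end{lemma}
\begin{proof}
Open the points $\pm1$ of the marked gadget, and open every other site. The plain gadget costs $2p$. In Type II the tail points add $2\mu H^q=p$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
Every $(1+\eps)$-approximate solution for $P_g$ has two centers within $M/4$ of site $g$ and exactly one within $M/4$ of every other site. Moreover, $P_g$ has a $p$-balanced optimal solution.
\end{lemma}
\begin{proof}
Such a solution costs at most $6p$, and the masses do not depend on $M$. For large $M$, every support point is therefore served by a center within $M/4$ of its site. This accounts for at least $k-1$ centers.

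Suppose that site $g$ has only one center. By convexity and symmetry, its best position is the site itself. The marked gadget then costs at least $2p(1+2\eps)>(1+\eps)2p$ in Type I. In Type II it costs at least
\[
2p+2\mu(H+1)^q\ge3p+p/H>(1+\eps)3p.
\]
Both bounds contradict Lemma~\ref{lem:complete}.

In an optimal solution the plain gadget has one center and costs at least $2p$. The marked gadget thus costs at most $p$, so its points $\pm1$ are served by different centers. Hence every center serves mass at least $p$.
\end{proof}

In particular, no solution is $(1+\eps)$-approximate for both $P_1$ and $P_2$. Both lemmas remain true on the weighted path whose vertices are the sites and the support points of $P_1$ and $P_2$.

Our third construction yields the factor $\log n$ for graphs. Let $T$ be an integer with $2^T\ge k$. Set $(H,\gamma)=(1,36\eps)$ if $q\le2$, and $(H,\gamma)=(1/(72\eps),1/2)$ if $q>2$. In both cases $H\ge1$, $\gamma\le1/2$ and $\gamma/H=36\eps$. The graph has the following $n=\Theta(2^T)$ vertices:
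\begin{itemize}
\item a \emph{candidate} $c_\omega$ for every $\omega\in\{\pm1\}^T$;
\item eight \emph{core} vertices, each joined to every candidate by an edge of length $1$;
\item a \emph{tail} vertex $y_{j,b}$ for each $j\in[T]$ and $b\in\{\pm1\}$, joined by an edge of length $H$ to every $c_\omega$ with $\omega_j=b$;
\item $k-1$ \emph{remote} vertices, each attached to a core vertex by a sufficiently long edge.
\end{itemize}
Now let $\mu=p/(H+2)^q$. The distribution $P_\omega$ gives mass $p/4$ to each core vertex and mass $\mu(1+\gamma b\omega_j)/(2T)$ to $y_{j,b}$. The remote vertices share the rest equally.

\begin{lemma}\label{lem:graph}
Every $P_\omega$ has a $p$-balanced optimal solution. Every $(1+\eps)$-approximate solution consists of the remote vertices and one candidate $c_{\omega'}$, where $\omega'$ differs from $\omega$ in at most $T/8$ coordinates.
\end{lemma}
\begin{proof}
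The long edges force the solution to contain all remote vertices and one other vertex. Any such solution is $p$-balanced. The distance from $c_{\omega'}$ to $y_{j,b}$ is $H$ if $\omega'_j=b$, and $H+2$ otherwise. So any candidate gives cost at most $2p+\mu(H+2)^q=3p$. A core vertex gives cost at least $7p/2$, and a tail vertex at least $4p$. The last center is therefore a candidate $c_{\omega'}$.

If $\omega'$ and $\omega$ differ in a fraction $\kappa$ of the coordinates, the cost of $c_{\omega'}$ exceeds that of $c_\omega$ by
\[
\kappa\gamma\mu\big((H+2)^q-H^q\big)\ge\frac{2\kappa\gamma p}{H+2}\ge24\kappa\eps p.
\]
This excess is at most $3\eps p$, so $\kappa\le1/8$.
\end{proof}

We use two standard facts~\citep[Chapter 2]{tsybakov}. The two error probabilities of any test between distributions $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q\|Q')}$ (Bretagnolle--Huber), and to at least $1-\sqrt{\mathrm{KL}(Q\|Q')/2}$ (Pinsker).

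\begin{theorem}\label{thm:lower}
Let $k\ge4$, $p\le1/(4k)$, $\eps\le1/72$ and $\delta\le1/8$. Suppose that an algorithm, given an $\eta$-corrupted sample of size $N$, returns a $(1+\eps)$-approximation with probability at least $1-\delta$ for every distribution that has a $p$-balanced optimal solution.
\begin{enumerate}
\item On the real line, and on a suitable weighted path,
\[
N=\Omega\Big(\frac{\log(1/\delta)}{p\,\eps^\theta}\Big)\qquad\text{and}\qquad\eta=O(p\,\eps^q).
\]
\item On the $n$-vertex graph above, $N=\Omega\big(\log n/(p\,\eps^\theta)\big)$.
\end{enumerate}
The bounds on $N$ hold already for $\eta=0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound}, the algorithm distinguishes $P_1$ from $P_2$ with each error probability at most $\delta$.

For Type I, $\mathrm{KL}(P_1\|P_2)=4p\eps\log(1+2\eps)\le8p\eps^2$. Hence $2\delta\ge\frac12e^{-8p\eps^2N}$, and $N=\Omega(\log(1/\delta)/(p\eps^2))$.

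For Type II, the sample contains no tail point with probability $(1-2\mu)^N\ge e^{-4\mu N}$. Conditioned on this event, it has the same law under $P_1$ and $P_2$. Hence $2\delta\ge e^{-4\mu N}$. Since $\mu=p(4\eps)^q/2$, we get $N=\Omega(\log(1/\delta)/(p\eps^q))$.

Still in Type II, suppose that $\eta\ge16\mu$. By Markov's inequality, a sample from $P_1$ has at most $\eta N$ tail points with probability at least $7/8$. In that case the adversary moves them to the corresponding positions at site $2$. The algorithm then sees data within total variation distance $1/8$ of a clean sample from $P_2$. So it fails on $P_1$ with probability at least $1-\delta-1/8>\delta$, a contradiction. Thus $\eta<16\mu=O(p\eps^q)$, which proves the first part.

For the second part, choose $\omega$ uniformly at random. By Lemma~\ref{lem:graph}, the algorithm yields an estimate of $\omega$ whose expected fraction of wrong coordinates is at most $1/8+\delta\le1/4$. By averaging, there are two vectors $\omega,\omega'$, differing in one coordinate, that it distinguishes with error probabilities summing to at most $1/2$. For such a pair,
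\[
\mathrm{KL}(P_\omega\|P_{\omega'})=\frac{\mu\gamma}T\log\frac{1+\gamma}{1-\gamma}\le\frac{3\mu\gamma^2}T.
\]
Pinsker's inequality now gives
\[
N\ge\frac T{6\mu\gamma^2}=\frac{T(H+2)^q}{6p\gamma^2}=\Omega\Big(\frac{\log n}{p\,\eps^\theta}\Big).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{bachem}
O.~Bachem, M.~Lucic, S.~H. Hassani, and A.~Krause.
Uniform deviation bounds for $k$-means clustering. In \emph{ICML}, 2017.

\bibitem{barak}
Z.~Barak, A.~Gupta, and I.~Talgam-Cohen.
MAC advice for facility location mechanism design. In \emph{NeurIPS}, 2024.

\bibitem{bartlett}
P.~L. Bartlett, T.~Linder, and G.~Lugosi.
The minimax distortion redundancy in empirical quantizer design. \emph{IEEE Transactions on Information Theory}, 44(5), 1998.

\bibitem{blanchard}
M.~Blanchard, A.~Q. Jaffe, and N.~Zhivotovskiy.
Consistency and inconsistency in $k$-means clustering. Preprint, 2025.

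\bibitem{bucarelli}
M.~S. Bucarelli, M.~F. Larsen, C.~Schwiegelshohn, and M.~B. Toftrup.
On generalization bounds for projective clustering. In \emph{NeurIPS}, 2023.

\bibitem{css}
V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn.
Improved coresets and sublinear algorithms for power means in Euclidean spaces. In \emph{NeurIPS}, 2021.

\bibitem{cuesta}
J.~A. Cuesta-Albertos, A.~Gordaliza, and C.~Matr\'an.
Trimmed $k$-means: an attempt to robustify quantizers. \emph{Annals of Statistics}, 25(2), 1997.

\bibitem{czumaj}
A.~Czumaj and C.~Sohler.
Sublinear-time approximation algorithms for clustering via random sampling. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem{ergun}
J.~C. Ergun, Z.~Feng, S.~Silwal, D.~P. Woodruff, and S.~Zhou.
Learning-augmented $k$-means clustering. In \emph{ICLR}, 2022.

\bibitem{fanshin}
C.~Fan and K.~Shin.
Learning augmented graph $k$-clustering. In \emph{COLT}, 2025.

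\bibitem{fefferman}
C.~Fefferman, S.~Mitter, and H.~Narayanan.
Testing the manifold hypothesis. \emph{Journal of the American Mathematical Society}, 29(4), 2016.

\bibitem{hjl}
L.~Huang, S.~H.-C. Jiang, and J.~Lou.
The power of uniform sampling for $k$-median. In \emph{ICML}, 2023. arXiv:2302.11339.

\bibitem{inaba}
M.~Inaba, N.~Katoh, and H.~Imai.
Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{SoCG}, 1994.

\bibitem{kkz}
Y.~Klochkov, A.~Kroshnin, and N.~Zhivotovskiy.
Robust $k$-means clustering for distributions with two moments. \emph{Annals of Statistics}, 49(4), 2021.

\bibitem{lei}
Y.~Lei, \"U.~Dogan, D.-X. Zhou, and M.~Kloft.
Data-dependent generalization bounds for multi-class classification. \emph{IEEE Transactions on Information Theory}, 65(5), 2019.

\bibitem{lloyd}
S.~Lloyd.
Least squares quantization in PCM. \emph{IEEE Transactions on Information Theory}, 28(2), 1982.

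\bibitem{macqueen}
J.~MacQueen.
Some methods for classification and analysis of multivariate observations. In \emph{Fifth Berkeley Symposium on Mathematical Statistics and Probability}, 1967.

\bibitem{mmmr}
S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn.
Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}, 2018.

\bibitem{mop}
A.~Meyerson, L.~O'Callaghan, and S.~Plotkin.
A $k$-median algorithm with running time independent of data size. \emph{Machine Learning}, 56, 2004.

\bibitem{mishra}
N.~Mishra, D.~Oblinger, and L.~Pitt.
Sublinear time approximate clustering. In \emph{SODA}, 2001.

\bibitem{montgomery}
S.~J. Montgomery-Smith.
The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society}, 109(2), 1990.

\bibitem{nguyen}
T.~D. Nguyen, A.~Chaturvedi, and H.~L. Nguyen.
Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. In \emph{ICLR}, 2023.

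\bibitem{pollard}
D.~Pollard.
Strong consistency of $k$-means clustering. \emph{Annals of Statistics}, 9(1), 1981.

\bibitem{telgarsky}
M.~Telgarsky and S.~Dasgupta.
Moment-based uniform deviation bounds for $k$-means and friends. In \emph{NIPS}, 2013.

\bibitem{tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{wy}
D.~P. Woodruff and T.~Yasuda.
Coresets for multiple $\ell_p$ regression. In \emph{ICML}, 2024. arXiv:2406.02432.

\bibitem{zhang}
T.~Zhang.
Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2, 2002.

\end{thebibliography}

\end{document}
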